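# Second-Order Cone Approximations of the Distributionally Robust Knapsack Problem: The Price of an Asymmetric Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Delage, and Lisser used semidefinite programming to represent the worst-case expected utility of a knapsack, given the mean, an upper bound on the covariance matrix, and a compact convex support. We study how well second-order cones can replace their matrix inequalities. Accuracy is measured by the factor by which the deviations of the reward are overestimated. Let the concave utility have $K$ linear pieces, and let the support be an ellipsoid or a polytope with asymmetry $\gamma$ about the mean. We give a model with $O(K^2)$ second-order cones whose factor is $O(\sqrt{\min\{K,\log 2\gamma\}})$, hence an absolute constant for symmetric supports. For fixed $\gamma$ and $\varepsilon$, a second-order cone model of polynomial size achieves the factor $1+\varepsilon$. We then construct polytopes with $\log\gamma=\Theta(K\log K)$ on which every second-order cone model of polynomial size that is valid at fractional decisions loses a factor $\Omega(\sqrt K/\log^{3/2}K)$. The exponent $1/2$ is therefore optimal for both $K$ and $\log\gamma$.

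**Key words.** distributionally robust optimization, knapsack problem, expected utility, second-order cone programming, extension complexity

**AMS subject classifications.** 90C15, 90C22, 90C59

## 1. Introduction.

Our starting point is the knapsack model of Cheng, Delage, and Lisser [4] with a single capacity constraint:

$$(DRSKP)\quad \underset{x\in\{0,1\}^n}{\text{maximize}}\quad \inf_{F\in\mathcal D}\mathbb E_F[u(x^T\tilde Rx)] \tag{1.1a}$$

$$\text{subject to}\quad \inf_{F\in\mathcal D}\mathbb P_F(\tilde w^Tx\le d)\ge 1-\eta. \tag{1.1b}$$

The rewards $\tilde R$ and weights $\tilde w$ are linear in a random vector $\xi\in\mathbb R^m$, the utility $u$ is concave with $K$ linear pieces, and $0<\eta<1$. The set $\mathcal D$ contains the distributions on $\mathcal S$ that have mean $\mu$ and covariance matrix at most $\Sigma$ in the semidefinite order. Writing $x^T\tilde Rx=v(x)^T\xi$, the objective is $U(v(x))$, where

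$$U(v)=\inf_{F\in\mathcal D}\mathbb E_F[u(v^T\xi)].$$

For ellipsoidal and polyhedral supports, [4, Corollary 3.6] represents $U$ with $K$ linear matrix inequalities (LMIs) of order $m+1$. When $\mathcal S=\mathbb R^m$, second-order cones are enough [13]. They are also enough for (1.1b), even with these supports (see Corollary 3.7). The need for large LMIs can thus only come from combining risk aversion with support information. We ask how much is lost by doing without them.

For $\rho\ge1$, let

$$U_\rho(v)=\inf_{F\in\mathcal D}\mathbb E_F\big[u\big(\mu^Tv+\rho\,v^T(\xi-\mu)\big)\big].$$

We call a concave function $\hat U$ a *$\rho$-approximation* if $U_\rho\le\hat U\le U$. Such a function is conservative, but no more so than magnifying the deviations of the reward by $\rho$. The achievable factor turns out to depend on the *asymmetry* of the support,

$$\gamma=\min\{\gamma'\ge1:\ \mu-\mathcal S\subseteq\gamma'(\mathcal S-\mu)\}.$$

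An ellipsoid centered at the mean, as in the experiments of [4], has $\gamma=1$. For a box, $\gamma$ is the largest ratio between the distances from some $\mu_i$ to the two ends of its range.

We prove three results for ellipsoids and polytopes that contain $\mu$ in their interior.

1. A model with $O(K^2)$ second-order cones achieves $\rho=O(\sqrt{\min\{K,\log2\gamma\}})$, with an absolute implied constant (Theorem 3.5).
2. For fixed $\gamma$ and $\varepsilon>0$, a second-order cone model of polynomial size achieves $\rho=1+\varepsilon$ (Theorem 3.6). The degree of the polynomial is $O(\varepsilon^{-2}\log(\gamma/\varepsilon))$.
3. On a family of polytopes with $\log\gamma=\Theta(K\log K)$, every second-order cone model of polynomial size has
$$\rho=\Omega\left(\frac{\sqrt K}{\log^{3/2}K}\right)=\Omega\left(\frac{\sqrt{\log\gamma}}{(\log\log\gamma)^2}\right)$$
(Theorem 4.1). This bound needs no complexity assumption.

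Section 2 discusses earlier work. Section 3 presents the two models, section 4 proves the lower bound, and section 5 concludes.

*Remark* 1.1. The guarantees hold for every $v$, so they apply to the binary problem and to its relaxations. The lower bound concerns convex models that, like the LMIs for $U$ in [4], remain valid at fractional decisions. It does not cover models that need to be correct only at binary points.

## 2. Prior work.

The set $\mathcal D$ and its semidefinite reformulation come from Delage and Ye [6]. Without support information, Popescu [15] showed that the worst case depends only on the mean and variance of the reward. Natarajan, Sim, and Uichanco [13] obtained an exact second-order cone model for piecewise linear utilities in that setting. They incorporated support information through an infimal convolution of bounds, an approach developed further by Goh and Sim [9]. These are the closest precedents for our models. We are not aware of an approximation factor for them, or of an earlier second-order cone model of polynomial size with a constant factor for symmetric supports.

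Another line of work reduces the order of the LMIs. Cheng et al. [3] and Cheramin et al. [5] use principal components, with errors that depend on the components discarded. Jiang et al. [11] optimize the choice of subspace and can recover the exact value, but their reduced problems are nonconvex. Our models are convex and need no decay in the spectrum of $\Sigma$.

On the negative side, Fawzi [8] and Song and Parrilo [16] proved that the semidefinite cone cannot be well approximated with few small LMIs. Section 4.2 adapts their argument, which combines the factorization theorem of [10] with hypercontractivity. What is new in our lower bound is the instance, which produces this obstruction from one scalar reward and nearly matches the upper bound.

Several other tools are borrowed. The reduction to $K$-point distributions is standard [12]. The partition in Lemma 3.4 is inspired by the discretization of $K$-functionals in interpolation theory [2]. The proof of Theorem 3.6 uses Baker's shifting technique [1] and the classical choice of a basis of maximal volume.

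## 3. Conservative second-order cone models.

### 3.1. Finite dimensional reformulation.

We work throughout under the following assumption, which is that of [4, Theorem 3.4].

*Assumption* 3.1. The utility is $u(y)=\min_k(a_ky+b_k)$ with $a_1>\dots>a_K\ge0$ and $K\ge2$. The set $\mathcal S$ is compact and convex, $\mu$ is in its interior, and $\Sigma\succ0$.

Let $\mathcal S_0=\mathcal S-\mu$. For a probability vector $p$ and $c\in\mathbb R^K$, write $\|c\|_p^2=\sum_kp_kc_k^2$. Unmarked norms are Euclidean for vectors and spectral for matrices. Given a family $\mathcal C\subseteq\mathbb R^K$, define

$$U^{\mathcal C}(v)=\min_{p,\;Z=[z_1,\dots,z_K]}\quad\sum_kp_k(a_k\mu^Tv+b_k)+\sum_ka_kv^Tz_k \tag{3.1a}$$

$$\text{subject to}\quad p\ge0,\quad\sum_kp_k=1,\quad\sum_kz_k=0,\quad z_k\in p_k\mathcal S_0\ \ \forall k, \tag{3.1b}$$

$$\|\Sigma^{-1/2}Zc\|\le\|c\|_p\quad\forall c\in\mathcal C. \tag{3.1c}$$

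We call the constraints (3.1c) *cuts*.

**Lemma 3.2.** *If $\mathcal C=\mathbb R^K$ and the second sum in (3.1a) is multiplied by $\rho$, the optimal value is $U_\rho(v)$. In particular, $U^{\mathcal C}\le U$ for every $\mathcal C$.*

*Proof.* Given $F\in\mathcal D$, let $k(\xi)$ be a piece of $u$ that is active at $\mu^Tv+\rho v^T(\xi-\mu)$. Set $p_k=\mathbb P(k(\xi)=k)$ and $z_k=\mathbb E[(\xi-\mu)\mathbb 1\{k(\xi)=k\}]$. Then (3.1b) holds and the objective equals the expected utility. The cuts hold because the Cauchy–Schwarz inequality gives $(w^TZc)^2\le\|c\|_p^2\,w^T\Sigma w$ for every $w$.

Conversely, let $(p,Z)$ satisfy (3.1b) and all cuts, and omit the indices with $p_k=0$. Taking $c_k=w^Tz_k/p_k$ shows that $\sum_kz_kz_k^T/p_k\preceq\Sigma$. The distribution with mass $p_k$ at $\mu+z_k/p_k$ therefore belongs to $\mathcal D$, and its expected utility is at most the objective. ∎

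For a finite family of nonzero vectors, uniform $p$ and $Z=0$ form a Slater point. Conic duality then expresses $U^{\mathcal C}(v)$ as the value of

$$\underset{t,\,q,\,(w_c,\lambda_c,\lambda'_c)}{\text{maximize}}\quad t-\sum_{c\in\mathcal C}\lambda_c \tag{3.2a}$$

$$\text{subject to}\quad t+\sum_c\lambda'_cc_k^2\le a_kv^T\xi+b_k-\Big(q+\sum_cc_kw_c\Big)^T(\xi-\mu)\quad\forall\xi\in\mathcal S,\ \forall k, \tag{3.2b}$$

$$w_c^T\Sigma w_c\le4\lambda_c\lambda'_c,\quad\lambda_c,\lambda'_c\ge0\quad\forall c\in\mathcal C. \tag{3.2c}$$

The $K$ robust constraints (3.2b) are linear in $\xi$. For an ellipsoid or a polytope, (3.2) is thus a second-order cone program in which $v$ may also be a variable.

**Definition 3.3.** *A ramp is a nonnegative vector $c\in\mathbb R^K$ such that $c_k$ is an affine function of $a_k$ on an interval of indices and is zero elsewhere. The family $\mathcal R$ consists of $K^2$ ramps: the unit vectors and, for each $i<j$, the two ramps with entries $a_i-a_k$ and $a_k-a_j$ on $\{i,\dots,j\}$.*

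### 3.2. Decomposition of a dual solution.

A linear change of variables preserves $\gamma$, so we take $\Sigma=I$ in the proofs. Fix $v$ and a pair $(p,Z)$ that satisfies (3.1b). We regard quantities indexed by $k$ as random variables under $p$. Let

$$X_k=z_k/p_k,\qquad W_k=a_k-\mathbb Ea,$$

with $X_k=0$ when $p_k=0$. Then $Zc=\mathbb E[cX]$, and the second sum in (3.1a) is $\mathbb E[Wv^TX]$. Let $\mathcal X$ be the set of $\mathcal S_0$-valued random vectors of mean zero on this probability space.

By Lemma 3.2, after replacing $v$ by $-v$, the function $U^{\mathcal C}$ is a $\rho$-approximation if the cuts in $\mathcal C$ always imply

$$\mathbb E[Wv^TX]\le\rho\max\{\mathbb E[Wv^TX']:\ X'\in\mathcal X,\ \mathbb E[X'X'^T]\preceq I\}.$$

Since $X'=0$ is strictly feasible, this maximum equals $\inf_{Q\succ0}(\operatorname{tr}Q+H)$, where

$$H=\max_{X'\in\mathcal X}\mathbb E[Wv^TX'-X'^TQX'].$$

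We therefore fix $Q\succ0$ and aim to prove

$$\mathbb E[Wv^TX]\le\rho\,(\operatorname{tr}Q+H). \tag{3.3}$$

This is trivial if $Wv=0$ almost surely. Otherwise, taking for $X'$ a small multiple of $Wv$ shows that $H>0$, which we now assume.

Let $\sigma$ be the support function of $\mathcal S_0$. By the definition of $\gamma$,

$$|w^T\xi|\le\gamma\,\sigma(w)\qquad\forall w,\ \forall\xi\in\mathcal S_0. \tag{3.4}$$

Define $h(w)=\max_{\xi\in\mathcal S_0}(w^T\xi-\xi^TQ\xi)$, let $\xi(w)$ be the unique maximizer, and put

$$f(w)=Q^{1/2}\xi(w),\qquad\pi(w)=w-2Q\xi(w).$$

The optimality condition $\sigma(\pi(w))=\pi(w)^T\xi(w)$ yields

$$\|f(w)\|^2+\sigma(\pi(w))=h(w),\qquad0\le w^T\xi(w)\le2h(w). \tag{3.5}$$

Applying (3.4) to $\pi(w)$ and $\xi(w')$ gives the inequality on which the analysis rests:

$$2|f(w)^Tf(w')|\le|w^T\xi(w')|+\gamma h(w). \tag{3.6}$$

Finally, since $0$ is interior to $\mathcal S_0$, the constraint $\mathbb EX'=0$ in the definition of $H$ has a multiplier $q$. It satisfies $H=\mathbb Eh(Wv+q)$ and $\mathbb E\xi(Wv+q)=0$. Hence $q=\mathbb E\pi(Wv+q)$, and (3.5) with Jensen's inequality gives

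$$\sigma(q)\le H. \tag{3.7}$$

The next lemma replaces $f(Wv+q)$ by a combination of ramps in which each direction is nearly orthogonal to all but a few others.

**Lemma 3.4.** *Let $0<\varepsilon\le1/2$. There are finitely many ramps $c_\nu$ and vectors $g_\nu$ with $\|g_\nu\|\le1$, divided into groups numbered $0,1,2,\dots$ of at most $L=O(\varepsilon^{-1}\log(\gamma/\varepsilon))$ terms each, with the following properties. Here $G=\sum_\nu c_\nu g_\nu$ is a random vector.*

(i) $\mathbb E\big[\|G\|^2+\sigma(Wv+q-2Q^{1/2}G)\big]\le(1+12\varepsilon)H$.

(ii) $\sum_\nu\mathbb Ec_\nu^2\le6H$.

(iii) *Ramps in different groups have disjoint supports.*

(iv) *For each $\nu$, the sum of $|g_\nu^Tg_{\nu'}|$ over the terms $\nu'$ that are at least two groups away is at most $\varepsilon$.*

*Proof.* For real $\alpha$, set

$$h_0(\alpha)=h(\alpha v),\qquad\chi(\alpha)=h_0(\alpha)/\alpha^2\ \ (\alpha\ne0),\qquad\omega(\alpha)=h(\alpha v+q)+H.$$

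Then $\mathbb E\omega(W)=2H$. By (3.4) and (3.7),

$$h_0-\gamma H\le\omega-H\le h_0+H. \tag{3.8}$$

For $\theta\ge1$ we have $\theta h(w)\le h(\theta w)\le\theta^2h(w)$. The first inequality follows from convexity and $h(0)=0$, and the second from evaluating the objective of $h(w)$ at $\xi(\theta w)/\theta$. The point $-\xi(w)/\gamma$ similarly shows that $h(-w)\ge h(w)/\gamma$. Thus, for $0<|\alpha|\le|\alpha'|$,

$$|\alpha|\chi(\alpha)\le\gamma|\alpha'|\chi(\alpha'),\qquad\chi(\alpha')\le\gamma\chi(\alpha), \tag{3.9}$$

and $\gamma$ can be omitted when $\alpha$ and $\alpha'$ have the same sign.

Let $\Lambda=\gamma H/\varepsilon$. The convex function $h_0$ vanishes only at $0$, so $\{h_0\le\Lambda\}$ is an interval $[-A_-,A_+]$ with $0<A_\pm<\infty$. Put $A=\max A_\pm$ and $\chi^*=\Lambda/(\min A_\pm)^2$. By (3.9), for $\alpha$ outside this interval,

$$A\le\gamma\sqrt{\Lambda/\chi^*},\qquad\chi(\alpha)\le\chi^*,\qquad\Lambda\le A|\alpha|\chi(\alpha). \tag{3.10}$$

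We partition the real line into intervals, called cells. Each cell that contains some $W_k$ receives one or two terms, whose ramps vanish when $W$ is outside the cell. The *cost* is the expression inside the expectation in (i).

*Central cells.* On $[-A_-,A_+]$, the convex function $\omega$ lies between $H$ and $2\Lambda$. Split this interval into $O(\varepsilon^{-1}\log(\gamma/\varepsilon))$ cells on which $\omega$ varies by a factor of at most $1+\varepsilon$. These cells have level $0$.

For each endpoint $\alpha$ of such a cell, take $g=f(\alpha v+q)/\sqrt{\omega(\alpha)}$. Let $c$ be the affine function of $W$ that equals $\sqrt{\omega(\alpha)}$ at $\alpha$ and zero at the other endpoint. Then $G$ interpolates $f$ linearly on the cell. The cost is jointly convex in $(W,G)$, so (3.5) bounds it by $(1+\varepsilon)\omega(W)-H$. The squares of the two ramps sum to at most $(1+\varepsilon)\omega(W)$.

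*Outer cells.* A point $\alpha\notin[-A_-,A_+]$ has level $j\ge1$ if

$$(1+\varepsilon)^{-j}<\chi(\alpha)/\chi^*\le(1+\varepsilon)^{1-j}.$$

Each level gives at most one cell on each side of zero. In a given cell, let $\alpha$ be the value $W_k$ closest to zero, and take

$$g=f(\alpha v)/\sqrt{h_0(\alpha)},\qquad c=\theta\sqrt{h_0(\alpha)},\qquad\text{where }\theta=W/\alpha\ge1.$$

Then $c^2=W^2\chi(\alpha)\le(1+\varepsilon)h_0(W)$. By (3.5) and (3.7), the cost is

$$\theta^2\|f(\alpha v)\|^2+\sigma(\theta\pi(\alpha v)+q)\le c^2+H.$$

On outer cells $\gamma H\le\varepsilon h_0$, so (3.8) gives $h_0\le(\omega-H)/(1-\varepsilon)$. Consequently $c^2\le3\omega(W)$, and the cost is at most $(1+2\varepsilon)h_0(W)\le(1+6\varepsilon)(\omega(W)-H)$.

On every cell, then, the cost is at most $(1+6\varepsilon)\omega(W)-H$ and $\sum_\nu c_\nu^2\le3\omega(W)$. Taking expectations proves (i) and (ii). The bound $\|g_\nu\|\le1$ follows from (3.5).

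*Inner products.* We claim that vectors $g,g'$ of different levels $i,j$ satisfy

$$|g^Tg'|\le2\gamma^3\varepsilon^{-1/2}(1+\varepsilon)^{(1-|i-j|)/2}. \tag{3.11}$$

Let $\alpha,\alpha'$ be the points that define them, with $\alpha'$ outer. By (3.5), $|v^T\xi(\alpha'v)|\le2|\alpha'|\chi(\alpha')$.

Suppose first that both points are outer, say with $|\alpha|\le|\alpha'|$. Then (3.6) and (3.9) give

$$2|f(\alpha v)^Tf(\alpha'v)|\le(2+\gamma^2)|\alpha\alpha'|\chi(\alpha').$$

Normalizing and using the second inequality in (3.9), we obtain

$$|g^Tg'|\le\tfrac32\gamma^2\sqrt{\frac{\chi(\alpha')}{\chi(\alpha)}}\le\tfrac32\gamma^3\sqrt{\frac{\min\{\chi(\alpha),\chi(\alpha')\}}{\max\{\chi(\alpha),\chi(\alpha')\}}},$$

which implies (3.11).

Suppose next that $\alpha$ is central. Then (3.4), (3.6), (3.7), and (3.10) give

$$2|f(\alpha v+q)^Tf(\alpha'v)|\le2A|\alpha'|\chi(\alpha')+\gamma\omega(\alpha)\le4\gamma A|\alpha'|\chi(\alpha').$$

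Hence $|g^Tg'|\le2\gamma A\sqrt{\chi(\alpha')/H}\le2\gamma^{5/2}\varepsilon^{-1/2}\sqrt{\chi(\alpha')/\chi^*}$, and (3.11) follows again.

*Groups.* Let each group consist of $L_0$ consecutive levels, so that (iii) holds. Level $0$ has $O(\varepsilon^{-1}\log(\gamma/\varepsilon))$ terms, and every other level has at most two. By (3.11), the sum in (iv) is at most $(\gamma/\varepsilon)^{O(1)}(1+\varepsilon)^{-L_0/2}$. This is at most $\varepsilon$ for a suitable $L_0=O(\varepsilon^{-1}\log(\gamma/\varepsilon))$. ∎

### 3.3. A bound with $K^2$ cuts.

**Theorem 3.5.** *Under Assumption 3.1, $U^{\mathcal R}$ is a $\rho$-approximation with*

$$\rho=\min\{\sqrt K,\ C\sqrt{\log2\gamma}\},$$

*where $C$ is an absolute constant.*

*Proof.* The unit vectors in $\mathcal R$ give $p_k\|X_k\|^2\le1$. Thus $X/\sqrt K$ belongs to $\mathcal X$ and has covariance at most $I$, which proves the bound $\sqrt K$.

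For the other bound, apply Lemma 3.4 and define

$$x_\nu=\mathbb E[c_\nu X],\qquad M=\mathbb E[GX^T]=\sum_\nu g_\nu x_\nu^T.$$

Since $X$ has mean zero, $\mathbb E[Wv^TX]=\mathbb E[(Wv+q-2Q^{1/2}G)^TX]+2\,Q^{1/2}\bullet M$, where $\bullet$ is the Frobenius inner product. Since $X\in\mathcal S_0$, part (i) gives

$$\mathbb E[Wv^TX]\le(1+12\varepsilon)H-\mathbb E\|G\|^2+2\sqrt{\operatorname{tr}Q}\,\|M\|_F. \tag{3.12}$$

Every ramp $c$ can be written as $c'+c''$, where $c'$ and $c''$ are nonnegative multiples of members of $\mathcal R$. As $\mathbb E[c'c'']\ge0$, the cuts imply $\|Zc\|\le\|c'\|_p+\|c''\|_p\le\sqrt2\|c\|_p$. By (ii), $\sum_\nu\|x_\nu\|^2\le12H$.

Call an ordered pair of terms *distant* if their groups are at least two apart. Using $2|x_\nu^Tx_{\nu'}|\le\|x_\nu\|^2+\|x_{\nu'}\|^2$ and (iv), we get

$$\sum_{(\nu,\nu')\text{ distant}}|g_\nu^Tg_{\nu'}|\,|x_\nu^Tx_{\nu'}|\le12\varepsilon H. \tag{3.13}$$

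Let $M_l$ be the contribution of group $l$ to $M$. A group has at most $L$ terms, so $\sum_l\|M_l\|_F^2\le12LH$. With $\varepsilon=1/2$,

$$\|M\|_F^2\le\sum_l\|M_l\|_F^2+2\sum_lM_l\bullet M_{l+1}+6H\le42LH.$$

Substituting in (3.12) proves (3.3) with $\rho=7+\sqrt{42L}$, and $L=O(\log2\gamma)$. ∎

### 3.4. An approximation scheme.

Let $D\ge1$ bound $\|\Sigma^{-1/2}(\xi-\mu)\|$ on $\mathcal S$, and let $\Delta=(a_1-a_K)/\min_k(a_k-a_{k+1})$. For an ellipsoid or a polytope with rational data, $\log(D\Delta)$ can be taken polynomial in the input length.

**Theorem 3.6.** *Under Assumption 3.1, for every $0<\varepsilon\le1/2$ there is an explicit family $\mathcal N$ of at most*

$$\big(K\varepsilon^{-1}\log(3D\Delta)\big)^{O(\varepsilon^{-2}\log(\gamma/\varepsilon))}$$

*vectors such that $U^{\mathcal N}$ is a $(1+\varepsilon)$-approximation.*

*Proof.* We first analyze an infinite family of cuts and then discretize it. Let $n_0=\lceil1/\varepsilon\rceil$ and $J=\min\{K,2n_0L+1\}$. Let $\mathcal C_J$ contain the vectors that are affine in $a_k$ on each part of some partition of the indices into at most $J$ intervals. It contains every linear combination of at most $n_0L$ ramps.

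*Step 1: $U^{\mathcal C_J}$ is a $(1+38\varepsilon)$-approximation.* Since $\mathcal R\subseteq\mathcal C_J$, both (3.12) and (3.13) hold. Let $G_l$ be the contribution of group $l$ to $G$, and let $\beta_l=\mathbb E\|G_l\|^2$. By (i) and (iii), $\sum_l\beta_l=\mathbb E\|G\|^2\le7H$.

For a block $\mathcal B$ of at most $n_0$ consecutive groups, each coordinate of $\sum_{l\in\mathcal B}G_l$ belongs to $\mathcal C_J$. Squaring and adding the corresponding cuts gives

$$\Big\|\sum_{l\in\mathcal B}M_l\Big\|_F^2\le\sum_{l\in\mathcal B}\beta_l.$$

In particular, $2M_l\bullet M_{l+1}\le\beta_l+\beta_{l+1}$.

Form blocks by separating group $l$ from group $l+1$ whenever $l$ lies in a chosen residue class modulo $n_0$. For the best class, the sum of $\beta_l+\beta_{l+1}$ over these separations is at most $14H/n_0\le14\varepsilon H$. All other pairs of terms from different blocks are distant. Hence

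$$\|M\|_F^2\le\mathbb E\|G\|^2+26\varepsilon H.$$

Using $2\sqrt{\operatorname{tr}Q}\,\|M\|_F\le\operatorname{tr}Q+\|M\|_F^2$ in (3.12) proves (3.3) with $\rho=1+38\varepsilon$.

*Step 2: discretization.* Call a vector *elementary* if it is a unit vector, or if it equals $(a_k-a_j)/(a_i-a_j)$ on an interval containing two distinct indices $i,j$ and vanishes elsewhere. There are $O(K^4)$ such vectors. Their nonzero entries have absolute values in $[1/\Delta,\Delta]$.

Put $\delta=\varepsilon/K^2$ and $\Gamma=K^3D\Delta^2/\varepsilon$. Let $\mathcal N$ consist of the nonzero combinations of at most $2J$ elementary vectors whose coefficients, in absolute value, are integer powers of $1+\delta$ in $[\delta/2,\Gamma^{2J}]$. This family has the stated size. We claim that its cuts and (3.1b) imply

$$\|Zc\|\le(1+4\varepsilon)\|c\|_p\qquad\forall c\in\mathcal C_J. \tag{3.14}$$

Indices with $p_k=0$ play no role, and we may assume that $\|c\|_p=1$. On each interval of the partition for $c$, choose $i,j$ to maximize $p_ip_j(a_i-a_j)^2$, and expand $c$ in the two elementary vectors that interpolate at $i$ and $j$. If the interval has only one index of positive probability, use its unit vector. We obtain $c=\sum_{i\in\mathcal I}c_i\phi^i$ almost surely, with $|\mathcal I|\le\min\{2J,K\}$. Maximality gives $p_k(\phi^i_k)^2\le p_i$ for all $k$. Therefore

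$$|c_i|\le p_i^{-1/2},\qquad\|\phi^i\|_p^2\le Kp_i,\qquad\mathbb E|\phi^i|\le K\Delta p_i.$$

For some $l\in\{0,\dots,2J\}$, the interval $(\Gamma^{-l-1},\Gamma^{-l})$ contains no $\sqrt{p_i}$ with $i\in\mathcal I$. Write $c=c'+c''$, where $c'$ collects the terms with $\sqrt{p_i}\ge\Gamma^{-l}$. Then $\|c'\|_\infty\le K\Delta\Gamma^l$ and $\mathbb E|c''|\le K^2\Delta\Gamma^{-l-1}$. It follows that

$$\|Zc''\|\le D\,\mathbb E|c''|\le\varepsilon,\qquad\|c'\|_p^2\le1+2|\mathbb E[c'c'']|\le(1+\varepsilon)^2.$$

Delete the coefficients of $c'$ of absolute value below $\delta$, and round the others toward zero to signed powers of $1+\delta$. The result $\tilde c$ lies in $\mathcal N\cup\{0\}$. Coefficient $i$ changes by at most $\delta p_i^{-1/2}$, and every $\phi^i$ belongs to $\mathcal N$. Thus $\|c'-\tilde c\|_p$ and $\|Z(c'-\tilde c)\|$ are both at most $\delta K^{3/2}\le\varepsilon$. We conclude that $\|Zc\|\le\|\tilde c\|_p+2\varepsilon\le1+4\varepsilon$, which is (3.14).

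By (3.14), the pair $(p,Z/(1+4\varepsilon))$ is feasible for $\mathcal C_J$. Step 1 then gives the factor $(1+4\varepsilon)(1+38\varepsilon)$. Running the construction with $\varepsilon/50$ completes the proof. ∎

**Corollary 3.7.** *Under Assumption 3.1, let $\mathcal S$ be an ellipsoid or a polytope, and take $\mathcal C$ and $\rho$ from Theorem 3.5 or 3.6. There is a mixed-binary second-order cone program, of size polynomial in $|\mathcal C|$ and the size of the instance, with the same feasible knapsacks as (DRSKP). Each of its optimal solutions $\hat x$ satisfies $U(v(\hat x))\ge U_\rho(v(x))$ for every feasible $x$.*

*Proof.* Linearize the binary products in $v(x)$ and use (3.2) for the objective. The guarantee follows from $U_\rho\le U^{\mathcal C}\le U$.

For (1.1b), we use the usual two-point argument (compare [7]). Write $\tilde w^Tx=w(x)^T\xi$. We claim that (1.1b) is equivalent to

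$$w(x)^T(\mu+z/\eta)\le d\quad\text{whenever}\quad z\in\eta\mathcal S_0,\ \ -z\in(1-\eta)\mathcal S_0,\ \ z^T\Sigma^{-1}z\le\eta(1-\eta).$$

If some $F\in\mathcal D$ exceeds the capacity with probability above $\eta$, select a randomized subevent of probability exactly $\eta$. Integrating $\xi-\mu$ over it gives a violating $z$.

Conversely, a violating $z$ can be shrunk slightly so that its three conditions hold with some $\eta'>\eta$ in place of $\eta$, while $w(x)^T(\mu+z/\eta')>d$. The distribution with mass $\eta'$ at $\mu+z/\eta'$ and the remaining mass at $\mu-z/(1-\eta')$ then belongs to $\mathcal D$ and violates (1.1b).

Conic duality turns this robust constraint into second-order cone constraints. ∎

## 4. Lower bound for asymmetric supports.

We say that $\hat U$ has an *$(N,\ell)$-model* if the set $\{(v,y):\|v\|_\infty\le1,\ y\le\hat U(v)\}$ is a projection of a set defined by linear equations and $N$ LMIs of order at most $\ell$. The coefficients may depend arbitrarily on the instance. A second-order cone of dimension $k$ can be represented with $O(k)$ LMIs of order two, so $\ell=2$ covers second-order cone models.

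The cube is the range of $v$ in the relaxation of a knapsack problem with $2m$ items and $\tilde R=\operatorname{Diag}(\xi,-\xi)$. The following bound therefore already applies to linear rewards.

**Theorem 4.1.** *For every $K\ge2$ there is an instance satisfying Assumption 3.1, with $m=K(K-1)$, a polytope $\mathcal S$ given by $2(K-1)^2+1$ inequalities, and $\log\gamma=\Theta(K\log K)$, on which every $\rho$-approximation with an $(N,\ell)$-model satisfies*

$$\rho\ge\frac{c_0\sqrt K}{\log(N\ell K)\sqrt{\ell+\log N}}.$$

*Here $c_0>0$ is an absolute constant.*

*Remark* 4.2. Taking $\ell=2$ and $N=K^{O(1)}$ gives the bound announced in section 1. On these instances, a constant factor requires second-order cone models of size $\exp(\Omega(K^{1/3}))$. With polynomially many LMIs, it requires order $\Omega(K/\log^2K)$.

### 4.1. The instance.

Let $r=K-1$, $\theta=r^{-1/2}$, and $B=4/\theta$. Fix an absolute constant $\kappa$ such that at least half of all $r\times r$ sign matrices $A$ satisfy $\|A\|^2\le\kappa r$ [17, Theorem 4.4.5]. We call these matrices *admissible*.

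The random vector is $\xi=(\tau,\zeta_1,\dots,\zeta_r)$, with all blocks in $\mathbb R^r$. Its support and mean are

$$\mathcal S=\Big\{\xi:\ \sum_k\tau_k\le1,\ \ \|\zeta_k\|_\infty\le B^k\tau_k\ \ \forall k\Big\},\qquad\mathbb E\tau_k=B^{-2k},\qquad\mathbb E\zeta_k=0.$$

Let $\Pi$ be the orthogonal projection onto $\{\zeta_1=\dots=\zeta_r\}$, and set

$$\Sigma=\operatorname{Diag}\big(I,\ 2\kappa\Pi+2r(I-\Pi)\big),\qquad u(y)=\min\Big\{0,\ \min_{1\le k\le r}\big(2\theta B^ky+2\theta^2B^{2k}\big)\Big\}.$$

The mean is interior to $\mathcal S$. On $\mathcal S$, the slack of each defining inequality is at most $2B^{2r}$ times its slack at $\mu$, so $\gamma\le2B^{2r}$. The coordinate $\tau_r$ shows that $\gamma\ge B^{2r}-1$. Thus $\log\gamma=\Theta(K\log K)$.

The scales are chosen so that piece $k$ of the utility responds essentially to $\zeta_k$ alone. Earlier blocks are too small to matter, and the means of $\tau$ make later blocks too rare. For $s,s'\in\{-1,1\}^r$, define $v^{s,s'}$ in the unit cube by

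$$(v^{s,s'})^T\xi=-\frac1r\sum_ks'_k\,s^T\zeta_k.$$

For a sign matrix $A$ with columns $A_k$, let $\xi^{k,\pm}\in\mathcal S$ have $\tau_k=1$, $\zeta_k=\pm B^kA_k$, and all other entries zero.

**Lemma 4.3.** *For all $s,s'$, all admissible $A$, and all $v$,*

$$U(v^{s,s'})\ge-(2\kappa+1), \tag{4.1}$$

$$U(v)\le1+\theta\sum_kB^{-k}v^T\xi^{k,+}. \tag{4.2}$$

*Proof.* Let $y=(v^{s,s'})^T\xi$, $\bar\zeta=\frac1r\sum_js^T\zeta_j$, and $\bar\tau=\sum_jB^{2j}\tau_j$. The vector $(s,\dots,s)/r$ is a unit vector in the range of $\Pi$. Every $F\in\mathcal D$ therefore has $\mathbb E\bar\zeta^2\le2\kappa$, as well as $\mathbb E\bar\tau=r$. On $\mathcal S$, for each $k$,

$$-y\le s'_k\bar\zeta+2\sum_{j\ne k}B^j\tau_j\le s'_k\bar\zeta+2B^{k-1}+2B^{-k-1}\bar\tau.$$

Since $4\theta/B=\theta^2$, this implies

$$-2\theta B^ky-2\theta^2B^{2k}\le2\theta B^ks'_k\bar\zeta-\theta^2B^{2k}+\theta^2\bar\tau\le\bar\zeta^2+\bar\tau/r.$$

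Hence $-u(y)\le\bar\zeta^2+\bar\tau/r$, and taking expectations proves (4.1).

For (4.2), put mass $B^{-2k}/2$ at each point $\xi^{k,\pm}$ and the remaining mass at the origin. This distribution has mean $\mu$. The vector $\tau$ has covariance at most $I$ and is uncorrelated with $\zeta$. The covariance $V$ of $\zeta$ is block diagonal with blocks $A_kA_k^T$, so $V\preceq rI$. Admissibility gives $\Pi V\Pi\preceq\kappa\Pi$. Therefore

$$V\preceq2\Pi V\Pi+2(I-\Pi)V(I-\Pi)\preceq2\kappa\Pi+2r(I-\Pi),$$

and the distribution belongs to $\mathcal D$. Bounding $u$ by the piece of slope $2\theta B^k$ at $\xi^{k,+}$, and by zero at the other atoms, gives (4.2). ∎

### 4.2. Bound on the size of a model.

We use two known facts.

- *Factorization* [10]. If a convex set is a projection of a set defined by linear equations and $N$ LMIs of order at most $\ell$, then every affine function $\varphi$ that is nonnegative on it satisfies $\varphi(z)=\sum_{i=1}^{N+1}P_i(z)\bullet Q_i(\varphi)$ there. The factors are positive semidefinite of order at most $\ell$, and $P_i(z)$ does not depend on $\varphi$. This is conic duality on the minimal face containing the feasible set, with one extra block for the constant term.
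- *Hypercontractivity* [14, Theorem 9.21]. A polynomial $g$ of degree two in independent uniform signs satisfies $\|g\|_{L^\lambda}\le(\lambda-1)\|g\|_{L^2}$ for $\lambda\ge2$.

The way we combine them follows [8, 16].

*Proof of Theorem 4.1.* Since $\mu^Tv^{s,s'}=0$, inequality (4.1) gives

$$\hat U(v^{s,s'}/\rho)\ge U_\rho(v^{s,s'}/\rho)=U(v^{s,s'})\ge-(2\kappa+1).$$

Since $\hat U\le U$, inequality (4.2) is valid on the hypograph of $\hat U$. Evaluate its slack at the point $(v^{s,s'}/\rho,\,-2\kappa-1)$ and divide by $\kappa'=2\kappa+2$. With $Y_A=s^TAs'/r$ and $N'=N+1$, factorization gives

$$\Phi_A(s,s'):=1-\frac{Y_A}{\kappa'\rho\sqrt r}=\sum_{i=1}^{N'}P_i(s,s')\bullet Q_i(A) \tag{4.3}$$

for every admissible $A$.

From now on, expectations are over uniform $s,s'$. We have $\mathbb EY_A=0$, $\mathbb EY_A^2=1$, and $|Y_A|\le r$. Moreover $0\le\Phi_A\le2$, because $\Phi_A(s,s')+\Phi_A(-s,s')=2$. By restricting block $i$ to the range of $\mathbb EP_i$ and applying a congruence, we may assume that $\mathbb EP_i=I$. Then $\sum_i\operatorname{tr}Q_i(A)=1$.

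Let $T=8N'\ell r^2$, and let $\mathcal E$ be the event that $\operatorname{tr}P_i\le T$ for all $i$. By Markov's inequality, $\mathcal E$ fails with probability at most $1/(8r^2)$. Multiplying (4.3) by $Y_A$ and taking expectations gives

$$\frac1{\kappa'\rho\sqrt r}=|\mathbb E[\Phi_AY_A]|\le\frac1{4r}+\max_i\big\|\mathbb E[P_iY_A\mathbb 1_{\mathcal E}]\big\|. \tag{4.4}$$

It remains to find an admissible $A$ that makes the last term small. For each block, fix a $1/4$-net of the unit sphere with at most $9^\ell$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. For a net point $w$ of block $i$, put

$$\psi=w^TP_iw\,\mathbb 1_{\mathcal E},\qquad\Psi=\mathbb E[\psi\,ss'^T].$$

Then $0\le\psi\le T$ and $\mathbb E\psi\le1$. Hölder's inequality and hypercontractivity with $\lambda=\ln T\ge2$ give

$$\|\Psi\|_F^2=\mathbb E[\psi\,s^T\Psi s']\le T^{1/\lambda}(\lambda-1)\|\Psi\|_F,$$

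so $\|\Psi\|_F\le e\ln T$.

Now $\mathbb E[\psi Y_A]=A\bullet\Psi/r$, and there are at most $N'9^\ell$ matrices $\Psi$, none of which depends on $A$. By Hoeffding's inequality and a union bound, at least three quarters of all sign matrices satisfy

$$|A\bullet\Psi|\le e\ln T\,\sqrt{2\ln(8N'9^\ell)}$$

for all these $\Psi$. At least one such matrix is admissible. For that matrix, (4.4) gives

$$\frac{\sqrt r}{\kappa'\rho}\le\frac14+2e\ln T\,\sqrt{2\ln(8N'9^\ell)}.$$

The right-hand side is $O\big(\log(N\ell K)\sqrt{\ell+\log N}\big)$, which proves the theorem. ∎

## 5. Conclusions.

For ellipsoids and polytopes, the cost of removing the LMIs from the objective of [4] is controlled by the asymmetry of the support. With bounded asymmetry, $O(K^2)$ second-order cones give a constant factor, and polynomially many give any fixed accuracy. In general, the same $O(K^2)$ cones give $O(\sqrt{\min\{K,\log2\gamma\}})$. Among second-order cone models of polynomial size that are valid at fractional decisions, the worst-case dependence on $K$ can be improved by at most a factor $O(\log^{3/2}K)$, and that on $\gamma$ by at most a factor $O((\log\log\gamma)^2)$.

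We have not closed these two gaps, optimized the constants, or tested the models numerically. The family in Theorem 3.6 is too large for direct use, so model (3.2) with $\mathcal C=\mathcal R$ is the natural candidate for such tests.
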